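# A Sharp Threshold for Variable Selection by Approximate Cross-Validation in Nonparametric Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

Running Title: Approximate Cross-Validation for Group SCAD

**SUMMARY:** The group SCAD (gSCAD) estimator for repeated measurements has the oracle property when its penalty level follows a suitable deterministic sequence. Wang and Li (2007), who established this, choose the level in practice by an approximate leave-one-subject-out cross-validation. We study how far the property extends to that rule. We consider global minimizers, spline bases of growing dimension, a fixed number of visits, and $q$ irrelevant covariates that are independent copies of a bounded centered process, independent of the other variables. Let $g(t)$ be their variance multiplied by the density of the visit times, and let $a$ be the SCAD shape parameter. If $\sup g<1/\{2(a+1)\}$, the rule selects consistently. If $\inf g>1/\{2(a+1)\}$, it fails in a universal way. For fixed $q$ and a prescribed basis dimension, the probability of finding the true model tends to $2^{-q}$. When $q$ grows polynomially, with polynomially fewer parameters than subjects, the fraction of irrelevant covariates selected tends to $0.69359\ldots$, whatever the within-subject correlation. Under an additional convexity condition, exact cross-validation selects a vanishing fraction.

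**Key words and phrases:** Degrees of freedom, Group SCAD, Leave-one-subject-out cross-validation, Longitudinal data, Oracle property.

## 1. Introduction

A varying-coefficient model describes covariate effects that change over the course of a longitudinal study. With $n$ subjects and $J$ visits per subject, it takes the form

$$y_i(t_{ij})=\sum_{k=1}^p x_{ik}(t_{ij})\beta_k(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1.1}$$

Wang and Li (2007) expand each $\beta_k$ in $L$ basis functions and apply the SCAD penalty of Fan and Li (2001) to its norm; see also Wang, Li and Huang (2008). For deterministic tuning parameters they obtain consistent selection and, for twice differentiable coefficients, the optimal rate $n^{-2/5}$. Their working procedure is tuned from the data. It freezes the ridge weights at the last step of the fitting algorithm and cross-validates the resulting linear smoother, using either an approximate leave-one-subject-out formula (ACV) or generalized cross-validation (GCV). Their theorem does not cover these choices.

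Freezing the ridge weights goes back to Tibshirani (1996) and Fan and Li (2001). In linear models of fixed dimension, Wang, Li and Tsai (2007) showed that SCAD tuned by GCV overfits with nonvanishing probability, and Leng, Lin and Wahba (2006) obtained a related result for the lasso. These results do not settle the nonparametric case. There each false variable brings $L\to\infty$ parameters, and prediction criteria do reject least squares fits with that many superfluous parameters (Shao, 1997). Xu and Huang (2012) justified leave-one-subject-out cross-validation as an estimate of loss for nonrandom quadratic penalties, but the frozen weights depend on the responses. Leave-one-out approximations that use the true curvature of the penalty (Wang *et al.*, 2018; Rahnama Rad and Maleki, 2020) are different criteria from ACV.

We analyze the frozen-weight rules when the irrelevant covariates are independent and identically distributed noise processes. Both of the behaviors suggested by earlier work occur, and an explicit threshold in the scale of the covariates separates them. Below it, the oracle property extends to data-driven tuning. Above it, we obtain the exact limiting probability of correct selection and the exact limiting fraction of false selections. To our knowledge, the threshold and both limits are new.

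Section 2 defines the estimator and the criteria. Section 3 states the assumptions and results, Section 4 works through an example, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. The gSCAD Estimator and Its Tuning

Time ranges over a fixed compact interval $\mathcal T$. Let $B(t)\in\mathbb R^L$ be an $L_2(\mathcal T)$-orthonormal basis of the $L$-dimensional space of cubic splines with equally spaced knots. Put $N=nJ$, and let $U$ be the $N\times pL$ matrix with rows $(x_{i1}(t_{ij})B(t_{ij})^\top,\dots,x_{ip}(t_{ij})B(t_{ij})^\top)$. The estimator is $\hat\beta_k=B^\top\hat\gamma_k$, where $\hat\gamma$ is a global minimizer of

$$N^{-1}\|y-U\gamma\|^2+\sum_{k=1}^p p_\lambda(\|\gamma_k\|). \tag{2.1}$$

Here $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with $a>2$ fixed. The selected set is $\hat S=\{k:\hat\gamma_k\ne0\}$.

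### 2.1. The ridge approximation

For $k\in\hat S$ let $d_k=p'_\lambda(\|\hat\gamma_k\|)/(2\|\hat\gamma_k\|)$, and let $D=\operatorname{diag}(d_kI_L)$. The fitted vector is $My$, where

$$M=U_{\hat S}(U_{\hat S}^\top U_{\hat S}+ND)^{-1}U_{\hat S}^\top .$$

Write $r=y-U\hat\gamma$. Let $r_i$ and $M_{ii}$ be the parts of $r$ and $M$ that belong to subject $i$.

### 2.2. Criteria for the tuning parameters

The three criteria considered by Wang and Li (2007) are

$$\mathrm{ACV}=\sum_i\|(I-M_{ii})^{-1}r_i\|^2,\qquad 
\mathrm{GCV}=\frac{\|r\|^2/N}{(1-\operatorname{tr}M/N)^2},\qquad
\mathrm{CV}=\sum_i\|y_i-U_i\hat\gamma^{(-i)}\|^2 .$$

In the last, $\hat\gamma^{(-i)}$ minimizes (2.1) with the residuals of subject $i$ omitted and the factor $N^{-1}$ retained. ACV is their inexpensive substitute for CV.

Tuning by a criterion means minimizing it over all $\lambda>0$ and over $L$ in a candidate set $\mathcal L_n$. If (2.1) has several minimizers, the criterion is minimized over these too. The results hold however ties are broken.

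## 3. Large-sample Properties

The relevant set is $S=\{1,\dots,s\}$ with $s\ge1$, and $q=p-s\ge1$. Only $q$ and $\mathcal L_n$ may depend on $n$.

*Assumption 1:* Subjects are i.i.d. The visit times are i.i.d. with a density $f$ bounded away from zero and infinity. Times, covariate processes and error processes are mutually independent.

*Assumption 2:* The covariates are uniformly bounded. The processes $X_{s+1},\dots,X_p$ are independent copies of a mean-zero process $X_0$, and are independent of $X_S=(X_1,\dots,X_s)^\top$. Both $\mathbb EX_0(t)^2$ and the eigenvalues of $\mathbb EX_S(t)X_S(t)^\top$ are bounded away from zero.

*Assumption 3:* $\mathbb E\varepsilon(t)=0$, $\inf_t\mathbb E\varepsilon(t)^2>0$, and $\sup_t\mathbb E|\varepsilon(t)|^m<\infty$ for every $m$.

*Assumption 4:* The functions $\beta_1,\dots,\beta_s$ are nonzero and have bounded second derivatives, and the other coefficients vanish. For some $\epsilon>0$, every $L\in\mathcal L_n$ satisfies $L\ge n^\epsilon$ and $L^3+qL\le n^{1-\epsilon}$.

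No condition is placed on the dependence of the errors or covariates across time. Define

$$g(t)=f(t)\,\mathbb EX_0(t)^2,\qquad g_*=\frac1{2(a+1)} .$$

Let $\hat m=|\hat S\setminus S|$. Let $\hat\beta^o$ be the oracle estimator, that is, the least squares fit on $S$ with the selected $L$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\sup g<g_*$. With tuning by ACV, $\mathbb P(\hat S=S)\to1$ and $\|\hat\beta-\hat\beta^o\|_{L_2}=o_p(N^{-1/2})$.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $\inf g>g_*$, $q$ is fixed, and $\mathcal L_n$ has one element. With tuning by ACV, $\mathbb P(\hat S\supseteq S)\to1$ and*

$$\mathbb P(\hat S=S)\to2^{-q}.$$

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Let $\tau_*$ be the unique root of

$$\phi(\tau)+\tau\bar\Phi(\tau)=0,$$

and put $\pi_*=\bar\Phi(\tau_*)$. Numerically, $\tau_*\approx-0.5061$ and $\pi_*\approx0.6936$.

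**Theorem 3.** *Suppose that Assumptions 1–4 hold, $\inf g>g_*$, and $q\ge n^\epsilon$. Let $(\hat L,\hat\lambda)$ be chosen by ACV. Then:*

*(a) $\mathbb P(\hat S\supseteq S)\to1$, and $\hat m/q\to\pi_*$ in probability.*

*(b) There are constants $0<c<C$ such that $cq/N\le\sum_{k>s}\|\hat\beta_k\|_{L_2}^2\le Cq/N$ with probability tending to one.*

*(c) For every fixed $\eta>0$, the gSCAD fit at $(\hat L,(1+\eta)\hat\lambda)$ equals $\hat\beta^o$ with probability tending to one.*

*If $\mathbb E\varepsilon(t)^2$ does not depend on $t$, then Theorems 1–3 also hold with GCV in place of ACV.*

The next result shows that, when (2.1) is convex, the positive fraction is caused by the approximation to CV.

**Theorem 4.** *Suppose that the conditions of Theorem 3 hold, and that the eigenvalues of $f(t)\mathbb EX(t)X(t)^\top$ are at least a constant $\mu>1/\{2(a-1)\}$. With tuning by exact CV, $\mathbb P(\hat S\supseteq S)\to1$, $\hat m=o_p(q)$, and $\sum_{k>s}\|\hat\beta_k\|^2_{L_2}=o_p(q/N)$.*

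## 4. An Example

Take uniform visit times on $[0,1]$, the customary $a=3.7$, and a single $L\asymp n^{1/5}$. The oracle estimator then has $L_2$ error $O_p(n^{-2/5})$ (Huang, Wu and Zhou, 2002). Let the irrelevant covariates have constant standard deviation $\sigma_x$. The threshold is $\sigma_x=9.4^{-1/2}\approx0.326$.

If $\sigma_x=0.3$, ACV finds the true model and attains the rate $n^{-2/5}$.

Now rescale the same covariates to $\sigma_x=1$. With $q=20$, the probability of finding the true model tends to $2^{-20}$. With $q\asymp n^\xi$ and $1/5<\xi<4/5$, about 69.4% of the irrelevant covariates are selected. The total $L_2$ error is then at least of order $n^{-(1-\xi)/2}$, which is polynomially worse than the oracle rate. Yet increasing the chosen penalty by any fixed percentage recovers the oracle estimator, with probability tending to one.

The constant has a simple source. Irrelevant covariates enter the model within a narrow range of $\lambda$, which the proofs index by a standardized level $\tau$. At that level a fraction $\bar\Phi(\tau)$ of them is selected. After centering and scaling, ACV converges to

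$$\psi(\tau)=\mathbb E(Z-\tau)_+^2-4\bar\Phi(\tau),\qquad Z\sim N(0,1), \tag{4.1}$$

which is minimized at $\tau_*$. The first term is the loss from false selections. The second is a spurious reward for each one. The degrees of freedom of a group-thresholded fit include one unit for the radial direction of each selected group (Yuan and Lin, 2006), and freezing the weights discards that unit.

## 5. Discussion

When $g$ is constant, Theorems 1–3 treat every value other than $g_*$. We make no claim when $g$ touches or crosses $g_*$. The values $2^{-q}$ and $\pi_*$ rely on the independence and common distribution of the irrelevant covariates.

The results concern global minimizers of (2.1) and exact minimization of the criterion. Under the convexity condition of Theorem 4, the stationary point of (2.1) is unique with probability tending to one. Otherwise a local algorithm may behave differently. The range of $\lambda$ in which false selections lower ACV has relative width tending to zero, so a coarse grid can also miss it.

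Wang and Li (2007) report few false selections in their simulation. That experiment has $g\approx4/30$, only slightly above $g_*\approx0.106$. It also uses a local algorithm with a deletion cutoff, and a design outside our assumptions. Our limits require $L\to\infty$ and do not describe it.

## References

Fan J and Li R (2001): Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96: 1348-1360.

Hall P and Heyde CC (1980): *Martingale Limit Theory and Its Application*. Academic Press, New York.

Huang JZ, Wu CO and Zhou L (2002): Varying-coefficient models and basis function approximations for the analysis of repeated measurements. *Biometrika*, 89: 111-128.

Leng C, Lin Y and Wahba G (2006): A note on the lasso and related procedures in model selection. *Statistica Sinica*, 16: 1273-1284.

Rahnama Rad K and Maleki A (2020): A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B*, 82: 965-996.

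Schumaker LL (1981): *Spline Functions: Basic Theory*. Wiley, New York.

Shao J (1997): An asymptotic theory for linear model selection. *Statistica Sinica*, 7: 221-264.

Tibshirani R (1996): Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58: 267-288.

Tropp JA (2012): User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12: 389-434.

Wang H, Li R and Tsai CL (2007): Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika*, 94: 553-568.

Wang L and Li H (2007): Variable selection for nonparametric varying-coefficient models for analysis of repeated measurements. *UPenn Biostatistics Working Papers*, Paper 20.

Wang L, Li H and Huang JZ (2008): Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *Journal of the American Statistical Association*, 103: 1556-1569.

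Wang S, Zhou W, Maleki A, Lu H and Mirrokni V (2018): Approximate leave-one-out for high-dimensional non-differentiable learning problems. arXiv:1810.02716.

Xu G and Huang JZ (2012): Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *Annals of Statistics*, 40: 3003-3030.

Yuan M and Lin Y (2006): Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68: 49-67.

## Appendix

### Appendix A. Notation and lemmas

Constants $c,C$ and all $o(\cdot)$ terms are uniform in $L\in\mathcal L_n$ and in the stated ranges of the penalty. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. The subscript $i$ refers to a subject. The subscript $k$ refers to a covariate and, unless stated otherwise, ranges over $\mathcal N=\{s+1,\dots,p\}$.

Put $W=U/\sqrt N$, $G=W^\top W$, $\theta=\sqrt N\gamma$, $\nu=\sqrt N\lambda/2$ and $\kappa=1/\{2(a-1)\}$. Multiplying (2.1) by $N/2$ gives

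$$F(\theta)=\tfrac12\|y-W\theta\|^2+\sum_{k=1}^pP(\|\theta_k\|),\qquad P'(x)=\min\{\nu,\kappa(2a\nu-x)_+\}.$$

Thus $P(x)\le(a+1)\nu^2$, with equality for $x\ge2a\nu$, and $d_k=P'(\|\hat\theta_k\|)/\|\hat\theta_k\|$. Stationarity gives

$$W_k^\top r=d_k\hat\theta_k\quad(k\in\hat S),\qquad \|W_k^\top r\|\le\nu\quad(1\le k\le p). \tag{A.1}$$

We have $\mathbb EG=\operatorname{diag}(\Gamma_S,\Gamma,\dots,\Gamma)$, with eigenvalues in $[c,C]$. Here $\Gamma=\int BB^\top g$ has eigenvalues between $\inf g$ and $\sup g$. For $0\le\alpha\le1$ let $K(\alpha)=\{(1-\alpha)I+\alpha\Gamma\}^{-1}$.

We use two standard spline facts (Schumaker, 1981): $\sup_t\|B(t)\|^2\le CL$, and each $\beta_j$ has a spline approximation with uniform error $O(L^{-2})$. The first gives $\|W_{ik}\|^2+\|W_{iS}\|^2\le CL/n$.

Let $\theta^o$ be the oracle fit, $e=y-W\theta^o$, $\hat\sigma^2=\|e\|^2/N$ and $\vartheta=\hat\theta-\theta^o$. Put $\xi_i=W_i^\top e_i$ and $z=\sum_i\xi_i$. Then $z_S=0$ and

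$$\|r\|^2=\|e\|^2-2z^\top\vartheta+\vartheta^\top G\vartheta. \tag{A.2}$$

Let $\mathcal F$ be generated by the times, errors and relevant covariates. Given $\mathcal F$, the $\xi_{ik}$ are independent and centered, and the $z_k$ are i.i.d. Define

$$\hat V_k=\sum_i\xi_{ik}\xi_{ik}^\top,\qquad V=\mathbb E(\hat V_k\mid\mathcal F),\qquad \ell=\operatorname{tr}V,$$

$$b^2=\frac{\operatorname{tr}V^2}{2\ell},\qquad \bar g=\frac{\operatorname{tr}\Gamma V}{\ell},\qquad \omega=\frac{b^2}{\bar g},$$

$$Z_k=\frac{\|z_k\|-\sqrt\ell}{b},\qquad \tau=\frac{\nu-\sqrt\ell}{b},\qquad Q=q+\sum_kZ_k^2 .$$

Finally, let $\delta=n^{\epsilon/4}(qL/n)^{1/2}$. By Assumption 4, $\delta\to0$ and $\delta L=o(q)$.

Lemmas 1 and 2 contain all the probability. Lemma 3 deals with large penalties, Lemma 4 expands the criterion, and Lemma 5 describes the solution on each side of the threshold.

**Lemma 1.** *With probability tending to one, the following hold for all $L$, $i$ and $k$.*

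*(a) $\|G-\mathbb EG\|+\|W_i\|\le\delta$, and $\|G_{kk}-\Gamma\|+\|G_{kS}\|=o(1/L)$.*

*(b) $\|e\|^2\le Cn$, $\|\xi_{ik}\|^2\le n^{\epsilon/4}L/n$, and $\|\theta_j^o\|\ge c\sqrt n$ for $j\in S$.*

*(c) $cI\preceq V\preceq CI$ and $\|\hat V_k-V\|_*=o(1)$. If the error variance is constant, then $\|\hat\sigma^2\Gamma-V\|_*=o(\sqrt L)$.*

*(d) $|z_k^\top\Omega z_k-\operatorname{tr}\Omega V|\le L^{5/8}$ for $\Omega=I,\Gamma,V$ and for all $\Omega=(I-\Gamma)K(\alpha)$. In particular, $|Z_k|\le CL^{1/8}$ and $\|z\|=o(\sqrt n)$.*

*Proof of Lemma 1:* Write $Y\prec x_n$ if $\mathbb P(|Y|>n^\eta x_n)=O(n^{-m})$ for all $\eta,m>0$. Such bounds survive unions over polynomially many indices.

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). If $Y_i\succeq0$ are independent matrices of dimension polynomial in $n$, with $\|Y_i\|\le R\le1$ and $\|\sum\mathbb EY_i\|\le C$, then $\|\sum(Y_i-\mathbb EY_i)\|\prec\sqrt R$. Applied to $G$ and to its submatrices on $S\cup\{k\}$, this gives (a). It also gives $N^{-1}\sum_{i,j}B(t_{ij})B(t_{ij})^\top\preceq CI$.

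By Rosenthal's inequality, each coordinate of $W_S^\top\varepsilon$ is $\prec1$. If $\theta^*$ represents the spline approximations of the $\beta_j$, it follows that $\|\theta^o-\theta^*\|\prec\sqrt L+\sqrt nL^{-2}$. Hence

$$\max_{i,j}|e_{ij}-\varepsilon_i(t_{ij})|\prec\rho:=L/\sqrt n+L^{-3/2},\qquad \rho\sqrt L\le2n^{-\epsilon/2}.$$

In particular $\bar e=\max|e_{ij}|\prec1$, and (b) follows.

Let $R_0$ and $R_\varepsilon$ be the covariance functions of $X_0$ and $\varepsilon$. Then $V=\sum_iV_i$, where

$$V_i=N^{-1}\sum_{j,j'}R_0(t_{ij},t_{ij'})e_{ij}e_{ij'}B(t_{ij})B(t_{ij'})^\top .$$

Replacing $e$ by $\varepsilon$ changes $V$ by $\prec\rho$ in norm. Truncating the errors at a small power of $n$ and applying the matrix inequality gives $\|V-\bar V\|\prec\rho$, where

$$\bar V=\int B(t)B(t)^\top g(t)R_\varepsilon(t,t)\,dt+(J-1)\Xi .$$

Here $\Xi$ is the compression to the spline space of the integral operator with kernel $R_0(t,t')R_\varepsilon(t,t')f(t)f(t')$. That operator is fixed, positive semidefinite and Hilbert–Schmidt. Its $L$ largest eigenvalues therefore sum to $o(\sqrt L)$, so $\|\Xi\|_*=o(\sqrt L)$. When the error variance is a constant $\sigma^2$, we also have $\hat\sigma^2-\sigma^2\prec\rho$. A conditional application of the matrix inequality gives $\|\hat V_k-V\|\prec\sqrt{L/n}$. This proves (c).

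For (d), condition on $\mathcal F$, drop the index $k$, and put $z^{(i)}=\sum_{i'<i}\xi_{i'}$. For a symmetric $\mathcal F$-measurable $\Omega$ of bounded norm,

$$z^\top\Omega z-\operatorname{tr}\Omega\hat V=2\sum_i\xi_i^\top\Omega z^{(i)} \tag{A.3}$$

is a martingale sum. By Hoeffding's inequality, $w^\top z^{(i)}$ has $L^m$ norm at most $C_m\bar e\|w\|$ for each fixed vector $w$. Also,

$$|\xi_i^\top\Omega z^{(i)}|\le C\bar en^{-1/2}\sum_j|B(t_{ij})^\top\Omega z^{(i)}| .$$

Each increment thus has $L^m$ norm at most $C_m\bar e^2\sqrt{L/n}$. Burkholder's inequality bounds the $L^m$ norm of (A.3) by $C_m\bar e^2\sqrt L$. Use (c) and a grid of mesh $1/n$ in $\alpha$ to finish. □

**Lemma 2.** *For fixed $q$ and a single $L$, $(Z_k)\Rightarrow N(0,I_q)$. If $q\ge n^\epsilon$, the empirical distribution of the $Z_k$ converges in probability to $N(0,1)$ in the quadratic Wasserstein distance, uniformly over $L\in\mathcal L_n$.*

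*Proof of Lemma 2:* Let $\tilde Z_k$ be (A.3) with $\Omega=I$, divided by $(2\operatorname{tr}V^2)^{1/2}=2b\sqrt\ell$. By Lemma 1, $\max_k|Z_k-\tilde Z_k|=o(1)$.

Condition on a realization of $\mathcal F$ that satisfies the bounds above, with $\bar e$ at most a sufficiently small power of $n$. The fourth moments of the increments in (A.3) sum to $O(\bar e^8L^2/n)=o(L^2)$. Their conditional variances sum to

$$4\sum_{i,i'}\xi_i^\top V_{>\max(i,i')}\xi_{i'},\qquad V_{>i}=\sum_{i'>i}V_{i'}\preceq V .$$

This has mean $2\operatorname{tr}V^2-2\sum_i\operatorname{tr}V_i^2=(2+o(1))\operatorname{tr}V^2\asymp L$. Its diagonal part has variance $O(\bar e^4L^2/n)$. The terms with $i<i'$ are uncorrelated, and their variances sum to at most $C\|V\|^3\sum_{i'}\operatorname{tr}V_{i'}=O(L)$.

Thus the normalized conditional variance tends to one and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\tilde Z_k\Rightarrow N(0,1)$. This holds along every sequence of such realizations and values of $L$, and hence uniformly.

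Conditional independence gives the first assertion. For the second, the Dvoretzky–Kiefer–Wolfowitz inequality controls the empirical distribution functions for all $L$ simultaneously. Rosenthal's inequality gives $q^{-1}\sum_k\tilde Z_k^2-\mathbb E(\tilde Z_k^2\mid\mathcal F)\prec q^{-1/2}$, so the second moments converge to one as well. □

From now on we work on the event of Lemma 1, where $b$, $\bar g$ and $\omega$ lie in $[c,C]$. Let $\mathcal C$ denote ACV or, when the error variance is constant, $N\cdot\mathrm{GCV}$. In both cases

$$\mathcal C=\sum_ir_i^\top(I-M_i)^{-2}r_i\ge\|r\|^2+2\sum_ir_i^\top M_ir_i\ge\|r\|^2,$$

with $M_i=M_{ii}$ or $M_i=(\operatorname{tr}M/N)I$ respectively. Let $M^0$, $M_i^0$ and $\mathcal C_0$ be the corresponding quantities for the oracle fit. Since $\|M_i^0\|\le CL/n$,

$$\mathcal C_0=\|e\|^2+2\sum_ie_i^\top M_i^0e_i+O(L^2/n)\le\|e\|^2+CL. \tag{A.4}$$

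**Lemma 3.** *Let $\nu_1=c_1\sqrt n$ with $c_1>0$ sufficiently small.*

*(a) If $\nu\le\nu_1$, then $\|\vartheta\|=o(\sqrt n)$ and $\|\hat\theta_j\|\ge4a\nu_1$ for $j\in S$. If $\nu=\nu_1$, then $\hat\theta=\theta^o$ and $\mathcal C=\mathcal C_0$.*

*(b) If $\nu>\nu_1$ and $\|r\|^2\le\mathcal C_0$, then $\hat S=S$. If moreover $\mathcal C\le\mathcal C_0$, then $\|\vartheta\|=o(1)$ and $\mathcal C=\mathcal C_0-o(1)$.*

*Proof of Lemma 3:* The inequality $F(\hat\theta)\le F(\theta^o)$ and (A.2) give $\|\vartheta\|\le C(\|z\|+\nu)$. For small $c_1$ and $\nu\le\nu_1$, the relevant blocks of both vectors therefore have norm at least $4a\nu_1$. Their penalties cancel, and the bound improves to $\|\vartheta\|\le C\|z\|$.

Next suppose that $\nu\ge\nu_1$ and $\|\vartheta\|=o(\sqrt n)$. A selected irrelevant block would have norm below $2\nu$. By (A.1) it would satisfy $\nu=\|z_k-(G\vartheta)_k\|=o(\sqrt n)$, which is impossible. This completes (a).

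In (b), equations (A.2) and (A.4) give $\|\vartheta\|\le C(\|z\|+\sqrt L)$, so the same argument shows that $\hat S=S$. Then $z^\top\vartheta=0$ and $\|\vartheta\|^2\le CL$. By (A.1), $d_j\le C\sqrt{L/n}$ for $j\in S$, so $M_i\succeq(1-C\sqrt{L/n})M_i^0$. Since $\|r-e\|\le C\sqrt L$, we obtain

$$\mathcal C\ge\mathcal C_0+c\|\vartheta\|^2-C(L^3/n)^{1/2},$$

and (b) follows. □

Put $\alpha_k=1/(1+d_k)$ for selected $k$ and $\alpha_k=0$ otherwise. Let $A_k=\alpha_kK(\alpha_k)$, which equals $(\Gamma+d_kI)^{-1}$ for selected $k$. Let $h_k=\alpha_k\|z_k\|$ and $\mathcal E=\sum_k(h_k+h_k^2)$.

**Lemma 4.** *For $\nu\le\nu_1$, we have $\|\vartheta\|^2\asymp\|\vartheta_{\mathcal N}\|^2\asymp\sum_kh_k^2$ and*

$$\mathcal C-\mathcal C_0=\sum_k(\vartheta_k^\top\Gamma\vartheta_k-4bZ_kh_k)+o(\mathcal E). \tag{A.5}$$

*Proof of Lemma 4:* The relevant blocks have zero ridge weight, so we project them out. Let $\tilde W=(I-M^0)W_{\mathcal N}$ and write $\tilde G=\tilde W^\top\tilde W=\operatorname{diag}(\Gamma,\dots,\Gamma)+\tilde E$. By Lemma 1,

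$$\|\tilde E\|\le C\delta,\qquad\|\tilde E_{kk}\|=o(1/L),\qquad\|\tilde W_{ik}-W_{ik}\|=o(1/L)\sqrt{L/n}.$$

Let $H$ equal $(\tilde G+D)^{-1}$, formed on the selected irrelevant blocks and padded with zeros. Then

$$M=M^0+\tilde WH\tilde W^\top,\qquad \vartheta_{\mathcal N}=Hz_{\mathcal N},\qquad \|\vartheta_S\|\le C\delta\|\vartheta_{\mathcal N}\|.$$

With $A=\operatorname{diag}(A_k)$ we have $H=A-A\tilde EH$ and $H\preceq2A$. Hence, for every vector $x$,

$$\|Hx-Ax\|\le C\delta\|Ax\|,\qquad x^\top Hx=x^\top Ax+O(\delta\|Ax\|^2). \tag{A.6}$$

Taking $x=z_{\mathcal N}$ proves the first assertion. With (A.2), it also gives

$$\|r\|^2-\|e\|^2=\sum_k(\vartheta_k^\top\Gamma\vartheta_k-2z_k^\top A_kz_k)+o(\mathcal E). \tag{A.7}$$

Put $\alpha_+=\sum_k\alpha_k$ and $\tilde M_i=M_i-M_i^0$. Since $H\preceq 2A$, we have $\|\tilde M_i\|\le CL\alpha_+/n=o(1)$. In $\sum_ir_i^\top\{(I-M_i)^{-2}-I\}r_i$, first replace $r$ by $e$, and then expand around $M_i^0$. This gives

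$$\mathcal C-\mathcal C_0=\|r\|^2-\|e\|^2+2\sum_ie_i^\top\tilde M_ie_i+O\Big\{(1+\alpha_+)\Big(\frac{L\|\vartheta\|}{\sqrt n}+\frac{L^2\alpha_+}{n}\Big)\Big\}.$$

The remainder is $o(\mathcal E)$, because $\|\vartheta\|+\sqrt L\alpha_+\le C\sum_kh_k$ and $L\alpha_+^2\le Cq\|\vartheta\|^2$.

For ACV, apply (A.6) to the vectors $\tilde W_i^\top e_i$. For GCV, apply it to the rows of $\tilde W$. In both cases

$$\sum_ie_i^\top\tilde M_ie_i=\sum_k\operatorname{tr}(A_k\Sigma_k)+O\Big(\delta L\sum_k\alpha_k^2\Big)+o(\alpha_+),$$

where $\Sigma_k=\hat V_k$ for ACV and $\Sigma_k=\hat\sigma^2\Gamma$ for GCV. Lemma 1(c) now gives

$$\mathcal C-\mathcal C_0=\|r\|^2-\|e\|^2+2\sum_k\operatorname{tr}(A_kV)+o(\mathcal E). \tag{A.8}$$

Finally, $A_k=\alpha_kI+\alpha_k^2(I-\Gamma)K(\alpha_k)$ and $\|z_k\|^2-\ell=2bZ_k\|z_k\|-b^2Z_k^2$. By Lemma 1(d),

$$z_k^\top A_kz_k-\operatorname{tr}(A_kV)=2bZ_kh_k+o(h_k+h_k^2).$$

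Combining this with (A.7) and (A.8) proves (A.5). □

For the last lemma, put $v_k=W_k^\top r+G_{kk}\hat\theta_k$ and

$$\Psi(\tau)=\sum_k\{(Z_k-\tau)_+^2-4Z_k(Z_k-\tau)_+\}.$$

Lemma 1(a) gives

$$\sum_k\|v_k-z_k\|^2\le C\delta^2\|\vartheta\|^2. \tag{A.9}$$

**Lemma 5.** *Let $\nu\le\nu_1$.*

*(a) If $\sup g<g_*$, every $\alpha_k$ is $0$ or $1$.*

*(b) If $\inf g>g_*$, then $k$ is selected exactly when $\|v_k\|>\nu$. Moreover,*

$$\|\vartheta\|^2\asymp\sum_k(Z_k-\tau)_+^2,\qquad \mathcal C-\mathcal C_0\ge c\sum_k(Z_k-\tau)_+^2-CQ .$$

*For each fixed $\bar\tau$, uniformly over $\tau\ge-\bar\tau$,*

$$\mathcal C-\mathcal C_0=\omega\Psi(\tau)+o(Q).$$

*Proof of Lemma 5:* The block $\hat\theta_k$ is a global minimizer of $\frac12x^\top G_{kk}x-v_k^\top x+P(\|x\|)$. Let $w_k=\|\hat\theta_k\|$ and, when $w_k>0$, let $u_k=\hat\theta_k/w_k$.

(a) Suppose $w_k>0$. Then $w_k$ minimizes $\varphi(x)=g'x^2/2-v'x+P(x)$ over $x\ge0$, where $g'=u_k^\top G_{kk}u_k<g_*$ and $v'=u_k^\top v_k$. Since $g'<\kappa$, the function $\varphi$ is strictly concave on $(2\nu,2a\nu)$, and $w_k$ cannot lie there.

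If $w_k\le2\nu$, then $v'=\nu+g'w_k>\nu$ and $\varphi(w_k)=-(v'-\nu)^2/(2g')$. But then

$$\varphi(v'/g')-\varphi(w_k)\le(a+1)\nu^2-\frac{2v'\nu-\nu^2}{2g'}\le\nu^2\Big(a+1-\frac1{2g'}\Big)<0,$$

a contradiction. Hence $w_k\ge2a\nu$ and $d_k=0$.

(b) We first note that

$$P(x)\ge\nu x-g_*x^2/2\qquad(x\ge0).$$

This is clear for $x\le2\nu$. On $[2\nu,2a\nu]$ it follows from $\kappa(1-1/a)^2\le g_*$. For larger $x$ it is the inequality $\nu x\le(a+1)\nu^2+x^2/\{4(a+1)\}$.

Since $G_{kk}\succeq(g_*+c)I$, comparison with $x=0$ gives $w_k\le C(\|v_k\|-\nu)_+$. Conversely, (A.1) gives $(\|v_k\|-\nu)_+\le Cw_k$. This identifies the selected blocks and, with (A.9), gives the order of $\|\vartheta\|$. The lower bound on $\mathcal C-\mathcal C_0$ follows from (A.5) and the Cauchy–Schwarz inequality.

Now let $\tau\ge-\bar\tau$, so that $(\|z_k\|-\nu)_+\le L^{1/4}$ for all $k$. Suppose first that $k$ is selected and $\|v_k-z_k\|\le L^{1/4}$. Then $w_k\le CL^{1/4}=o(\nu)$, and so $v_k=\nu u_k+w_kG_{kk}u_k$. It follows that $u_k=z_k/\|z_k\|+o(1)$. By Lemma 1(d),

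$$\|v_k\|-\nu=\{\bar g+o(1)\}w_k,\qquad \vartheta_k^\top\Gamma\vartheta_k=\{\bar g+o(1)\}w_k^2,\qquad h_k=\frac{\|z_k\|w_k}{w_k+\nu}=\{1+o(1)\}w_k .$$

For unselected $k$, the quantities $w_k$, $h_k$ and $(\|v_k\|-\nu)_+$ all vanish.

On the indices with $\|v_k-z_k\|>L^{1/4}$, both $w_k$ and $(\|z_k\|-\nu)_+$ are at most $C\|v_k-z_k\|$. By (A.9), their Euclidean norms over these indices are $O(\delta\|\vartheta\|)$. By (A.6), the same is true of $h_k$.

Consequently, each of the vectors $(h_k)$ and $(\{\vartheta_k^\top\Gamma\vartheta_k/\bar g\}^{1/2})$ is within Euclidean distance $o(\|\vartheta\|)$ of $(b(Z_k-\tau)_+/\bar g)$. Substitute in (A.5) and use $\|\vartheta\|^2=O(Q)$. □

### Appendix B. Proofs of Theorems 1–3

The bounds are uniform in $L$, so it suffices to minimize over $\nu$ for each $L$. The minimum is attained: the criterion is continuous on the closed set of solution pairs $(\nu,\hat\theta)$, is constant for large $\nu$, and exceeds $\mathcal C_0$ for small $\nu$ by Lemmas 4 and 5. By Lemma 3, every minimizer has $\mathcal C\le\mathcal C_0$ and $\hat S\supseteq S$. The arguments below apply to both choices of $\mathcal C$.

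*Proof of Theorem 1:* Let $\nu\le\nu_1$. By Lemma 5(a), each $h_k$ is either zero or of order $\sqrt L$. Since $|Z_k|\le CL^{1/8}$, equation (A.5) gives $\mathcal C-\mathcal C_0\ge cL\hat m$. A minimizer in this range therefore has $\hat m=0$ and equals $\theta^o$. Lemma 3(b) covers minimizers with $\nu>\nu_1$. □

*Proof of Theorem 2:* Fix $\eta>0$ and suppose that $\eta\le|Z_k|\le1/\eta$ for all $k$.

If every $Z_k$ is negative, (A.5) gives, for $\nu\le\nu_1$,

$$\mathcal C-\mathcal C_0\ge c\sum_kh_k^2+\{4b\eta-o(1)\}\sum_kh_k .$$

This is positive whenever $\hat m>0$. Together with Lemma 3(b), it shows that every minimizer has $\hat S=S$.

If some $Z_k$ is positive, take $\tau=\max_kZ_k/2$. Every term of $\Psi(\tau)$ is nonpositive, and one is at most $-7\eta^2/4$. By Lemma 5(b), $\min\mathcal C\le\mathcal C_0-c\eta^2$. Every fit with $\hat m=0$ has $\mathcal C\ge\mathcal C_0-o(1)$ by Lemma 3, so no such fit is a minimizer.

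Apply Lemma 2 and let $\eta\downarrow0$. The probability that $\hat S=S$ converges to the probability that $q$ independent standard normal variables are all negative, which is $2^{-q}$. □

*Proof of Theorem 3:* By Lemma 2 we may assume that $Q\le3q$ and that at least a third of the $Z_k$ are positive. Lemma 5(b) then excludes $\tau<-\bar\tau$ for a sufficiently large constant $\bar\tau$.

For $\tau\ge-\bar\tau$, a summand of $\Psi$ changes by at most $C(1+|x|+|x'|)|x-x'|$ when $Z_k$ moves from $x$ to $x'$. Also $\mathbb EZ(Z-\tau)_+=\bar\Phi(\tau)$. Lemmas 2 and 5(b) therefore give, uniformly over $\tau\ge-\bar\tau$ with $\nu\le\nu_1$,

$$\frac{\mathcal C-\mathcal C_0}{\omega q}=\psi(\tau)+o_p(1),\qquad \frac{\hat m}{q}=\bar\Phi(\tau)+o_p(1), \tag{B.1}$$

with $\psi$ as in (4.1). The second relation uses (A.9), by which only $O(\delta q)$ indices have $\|v_k-z_k\|>\sqrt\delta$.

Now $\psi'(\tau)=2\{\phi(\tau)+\tau\bar\Phi(\tau)\}$. This is positive for $\tau\ge0$ and tends to $-\infty$ as $\tau\to-\infty$. On $(-\infty,0]$ it is strictly increasing, since $\psi''=2(\bar\Phi-2\tau\phi)>0$ there. Hence $\psi$ decreases up to $\tau_*$ and then increases to zero, and $\psi(\tau_*)<0$.

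Lemma 3(b) now excludes $\nu>\nu_1$, and (B.1) gives $\hat\tau\to\tau_*$ in probability. This proves (a). Part (b) follows from

$$N\sum_k\|\hat\beta_k\|_{L_2}^2=\|\vartheta_{\mathcal N}\|^2\asymp\sum_k(Z_k-\hat\tau)_+^2\asymp q .$$

For (c), we have $\hat\nu=\sqrt\ell+O_p(1)$. With probability tending to one, $\max_k\|z_k\|<(1+\eta)\hat\nu<\nu_1$. At the level $(1+\eta)\hat\nu$, Lemma 5(b) gives $\vartheta=0$. □

### Appendix C. Proof of Theorem 4

Here $\mathcal C$ denotes ACV. We show that exact CV restores the term subtracted in (4.1). As in Wang *et al.* (2018), we describe the effect of deleting data through the Jacobian of a thresholding map.

*Step 1: Reduction to $\nu\le\nu_1$.* The function $P(\|x\|)+\kappa\|x\|^2/2$ is convex and $\mu>\kappa$. Thus $F$ and all its leave-one-out versions are uniformly strongly convex.

Let $\Delta_i=\hat\theta-\hat\theta^{(-i)}$ and $\zeta_i=W_i^\top r_i$. The vector $\zeta_i$ is a subgradient of the $i$th leave-one-out objective at $\hat\theta$. Hence $\zeta_i^\top\Delta_i\ge c\|\Delta_i\|^2$, and

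$$\mathrm{CV}=\sum_i\|r_i+W_i\Delta_i\|^2\ge\|r\|^2+2\sum_i\zeta_i^\top\Delta_i\ge\|r\|^2. \tag{C.1}$$

For $\nu\le\nu_1$ we have $\|\Delta_i\|\le C\|\zeta_i\|=o(\sqrt n)$. The relevant blocks of every leave-one-out fit therefore lie where $P$ is flat. At $\nu=\nu_1$, the argument of Lemma 3 shows that these fits select no irrelevant block, so $\mathrm{CV}=\mathcal C_0$ there.

By (C.1) and Lemma 3(b), a minimizer of CV with $\nu>\nu_1$ has $\hat S=S$. We may thus assume $\nu\le\nu_1$.

*Step 2: The thresholding map.* Let $T(v)$ minimize $\frac12x^\top\Gamma x-v^\top x+P(\|x\|)$. The map $T$ is Lipschitz. It satisfies $T(v)=A(v)v$, where $A(v)=\alpha K(\alpha)$ and $\alpha=\alpha(v)$ is defined from $T(v)$ as before Lemma 4. The identity

$$\alpha K(\alpha)-\alpha'K(\alpha')=(\alpha-\alpha')K(\alpha)K(\alpha')$$

then gives

$$|\alpha(v)-\alpha(v')|+\|A(v)-A(v')\|\le C\|v-v'\|/\|v\|. \tag{C.2}$$

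The map $T$ vanishes for $\|v\|\le\nu$. It is smooth off three ellipsoids, each of which meets a line in at most two points. For $\|v\|>\nu$, put $u=T(v)/\|T(v)\|$ and $d=1/\alpha-1$. The Jacobian is

$$\{\Gamma+d(I-uu^\top)+P''uu^\top\}^{-1}=A(v)+R(v),\qquad 0\preceq R(v)\preceq CI .$$

Use one-sided values of $P''$ at its jumps, and set $R=0$ for $\|v\|\le\nu$. When $0<\|T(v)\|<2\nu$, the Sherman–Morrison formula gives

$$R(v)=\frac{(1-\alpha)K^2vv^\top K^2}{v^\top\Gamma K^3v},\qquad K=K(\alpha). \tag{C.3}$$

*Step 3: Comparison with ACV.* Put

$$E=G-\mathbb EG,\qquad E_i=E-W_i^\top W_i,\qquad \bar v=z-E\vartheta,\qquad \chi_i=\zeta_i-E_i\Delta_i .$$

Let $\bar T$ act as $\Gamma_S^{-1}$ on the relevant coordinates and as $T$ on each irrelevant block. The stationarity conditions with and without subject $i$ read $\vartheta=\bar T(\bar v)$ and $\vartheta-\Delta_i=\bar T(\bar v-\chi_i)$. Therefore

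$$\Delta_i=\Lambda_i(\zeta_i-E_i\Delta_i),$$

where $\Lambda_i$ is the average Jacobian of $\bar T$ on the segment from $\bar v$ to $\bar v-\chi_i$. It satisfies $0\preceq\Lambda_i\preceq CI$. Since $\|E_i\|\le2\delta$ and $\sum_i\|\zeta_i-\xi_i\|^2\le C\delta^2\|\vartheta\|^2$,

$$\sum_i\zeta_i^\top\Delta_i\ge\sum_i\xi_i^\top\Lambda_i\xi_i-C\delta\Big(\sum_i\|\Lambda_i\xi_i\|^2+\|\vartheta\|^2\Big). \tag{C.4}$$

Write the $k$th block of $\Lambda_i$ as $A_k+\tilde A_{ik}+R_{ik}$, where $A_k+\tilde A_{ik}$ and $R_{ik}$ are the averages of $A(\cdot)$ and $R(\cdot)$. We have $\sum_i\|\chi_i\|^2\le C\max_i\|W_i\|^2\|r\|^2\le CqL$. By Lemma 1(b) and the Cauchy–Schwarz inequality,

$$\sum_{i,k}\|\xi_{ik}\|^2\big(L^{-1/2}\|\chi_{ik}\|+\|\chi_{ik}\|^2\big)\le Cn^{\epsilon/4}\frac Ln(q\sqrt n+qL)=o(q). \tag{C.5}$$

If $\|\bar v_k\|\ge\|z_k\|/2$, then (C.2) gives $\|\tilde A_{ik}\|\le C\|\chi_{ik}\|/\sqrt L$. There are at most $C\delta^2\|\vartheta\|^2/L$ other indices $k$, and each has $\sum_i\|\xi_{ik}\|^2\le CL$. Thus

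$$\sum_{i,k}\|\tilde A_{ik}\|\|\xi_{ik}\|^2=o(q+\|\vartheta\|^2).$$

Put $\mathcal R=\sum_{i,k}\xi_{ik}^\top R_{ik}\xi_{ik}\ge0$. It follows that $\sum_i\|\Lambda_i\xi_i\|^2\le C(L+q+\|\vartheta\|^2+\mathcal R)$. Furthermore, (A.4), (A.8) and $\delta L=o(q)$ give

$$\mathcal C=\|r\|^2+2\sum_i\xi_{iS}^\top\Gamma_S^{-1}\xi_{iS}+2\sum_k\operatorname{tr}(A_k\hat V_k)+o(q+\|\vartheta\|^2).$$

Combining these bounds with (C.1) and (C.4),

$$\mathrm{CV}\ge\mathcal C+\{2-o(1)\}\mathcal R-o(q+\|\vartheta\|^2). \tag{C.6}$$

As in the proof of Theorem 3, Lemma 5(b) now excludes $\tau<-\bar\tau$ for a large constant $\bar\tau$.

*Step 4: The missing degrees of freedom.* Let $\tau\ge-\bar\tau$, so that $\|\vartheta\|^2=O(q)$, and fix $\eta>0$. Consider the indices $k$ with $\|z_k\|>\nu+2\eta$ and $\|\bar v_k-z_k\|\le\eta$. By Lemma 2, their number is at least $q\{\bar\Phi(\tau+2\eta/b)-o_p(1)\}$.

For such $k$, if $\|\chi_{ik}\|\le\eta$, formula (C.3) holds along the whole segment. It is Lipschitz in $(\alpha,v/\|v\|)$. If $\|\chi_{ik}\|>\eta$, we use only the boundedness of $R$. In either case (C.2) yields

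$$\|R_{ik}-R(\bar v_k)\|\le C\big(L^{-1/2}\|\chi_{ik}\|+\eta^{-2}\|\chi_{ik}\|^2\big).$$

By (C.5), replacing $R_{ik}$ by $R(\bar v_k)$ for these indices changes their contribution to $\mathcal R$ by $o(q)$.

Here $\alpha(\bar v_k)=o(1)$. The rank-one matrix $R(\bar v_k)$ is therefore within $o(1)$ of $z_kz_k^\top/(z_k^\top\Gamma z_k)$ in nuclear norm. By Lemma 1,

$$\operatorname{tr}\{R(\bar v_k)\hat V_k\}=\frac{\operatorname{tr}V^2}{\operatorname{tr}\Gamma V}+o(1)=2\omega+o(1).$$

The remaining terms of $\mathcal R$ are nonnegative. Letting $\eta\downarrow0$ gives $\mathcal R\ge2\omega q\{\bar\Phi(\tau)-o_p(1)\}$. With (B.1) and (C.6), this yields

$$\mathrm{CV}-\mathcal C_0\ge\omega q\{\mathbb E(Z-\tau)_+^2-o_p(1)\}$$

uniformly over $\tau\ge-\bar\tau$ with $\nu\le\nu_1$.

A minimizer has $\mathrm{CV}\le\mathcal C_0$, so $\hat\tau\to\infty$ in probability. Then (B.1) gives $\hat m=o_p(q)$, and Lemmas 2 and 5(b) give $\|\vartheta_{\mathcal N}\|^2=o_p(q)$. Lemma 3 gives $\hat S\supseteq S$. □
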